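# Scheduling task trees under a memory cap: a ratio of p − ε is NP-hard on p processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree-shaped task graph is to be processed by $p$ processors sharing a memory of size $M$, large enough for a sequential execution. A memory-optimal sequential traversal approximates the best makespan achievable with this memory within a factor $p$. We prove that this ratio cannot be improved unless P = NP. For every fixed $p\ge2$ and $\varepsilon>0$, it is NP-hard to distinguish trees of $n$ unit-time tasks that can be processed in time $(1+\varepsilon)n/p$ with memory $M$ from trees that need time $(1-\varepsilon)n$ even with memory $(1+\delta)M$. Here $\delta>0$ is a small constant depending on $p$ and $\varepsilon$. The trees are binary, and their files have unequal sizes, all in $O(n)$. For the Pebble Game model, where files have unit size, we prove a weaker bound. With an exact cap and unbounded degrees, the problem is NP-complete for every fixed $p\ge2$, and has no polynomial-time approximation scheme unless P = NP.

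## 1 Introduction

In a multifrontal factorization, the tasks form a tree and pass large files to their parents. Processing several branches at once saves time, but keeps more files in memory. Marchal, Sinnen and Vivien [12] introduced a model of this conflict. They proved that optimizing makespan and memory together is NP-complete even with unit weights, by a reduction in which the number of processors grows with the tree. They also showed that some trees have no schedule within constant factors of both the best makespan and the best memory. They concluded by proposing the study of algorithms that receive a cap on the memory.

With a cap, the natural reference is the fastest schedule that respects the same cap, and the second result above is no longer an obstacle. A trivial algorithm is available: run a memory-optimal traversal on one processor. It respects every feasible cap and is a $p$-approximation. How much better can a polynomial-time algorithm do?

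The contributions of this paper are the following.

- **Unit weights (Theorem 1).** The Pebble Game version is NP-complete for every fixed $p\ge2$. With an exact cap, its makespan is NP-hard to approximate within some absolute constant larger than 1. The problem is polynomial for $p=1$, so two processors are the threshold.
- **Arbitrary file sizes (Theorem 2, our main result).** For every fixed $p\ge2$, it is NP-hard to tell whether the cap allows an almost perfect speed-up or almost none. This holds for binary trees with unit-time tasks and no execution files, and even if the cap may be exceeded by a small constant fraction. Unless P = NP, the best polynomial-time ratio is therefore exactly $p$.

Section 2 reviews earlier work and Section 3 fixes the model. Both theorems are proved in Section 4.

## 2 Background and Related Work

### 2.1 Task trees and memory

Each objective is well understood on its own. The minimum memory of a tree can be computed in polynomial time, with unit files [15] or arbitrary ones [9]. Without a memory constraint, so can the minimum makespan of a tree of unit-time tasks [6].

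The closest work is [12] and its journal version, by Eyraud-Dubois, Marchal, Sinnen and Vivien [5]. The latter shows that simultaneous ratios $\alpha$ for the makespan and $\beta$ for the memory must satisfy $\alpha\beta\ge 2p/(\lceil\log p\rceil+2)$, and gives heuristics that respect a cap. That bound compares a schedule with two optima attained by different schedules, so it does not concern the difficulty of finding a good schedule that exists. The NP-completeness proof of [5] also needs unboundedly many processors. Recent work on general task graphs [8] gives fast heuristics under a cap, together with NP-hardness. We know of no published hardness of approximation for trees under a cap.

### 2.2 Resource-constrained scheduling

An execution file acts as a renewable resource. Scheduling chains of unit-time tasks on two processors with one resource is strongly NP-hard [2], which gives the exact hardness of the weighted problem for $p=2$. It does not apply to the Pebble Game model, which has no execution files.

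Das and Sun [4] rule out constant ratios, unless P = NP, for scheduling general precedence graphs with one resource and no limit on the number of processors. Their chains alternate light jobs with jobs that take the whole resource, so that chains of different types overlap poorly. A related device appears in [11]. Our work threads adapt this idea. The additional difficulties here are that the graph must be a tree, and that in the negative case even *two* tasks must almost never run together.

### 2.3 Shuffles and subsequences

Deciding whether a word is a shuffle of given words is NP-complete [10, 16], and this problem has been used for lower bounds in scheduling [1, 3]. We need a gap version, which we derive from a theorem of Petrank [13]. We amplify the gap by substituting an instance into itself, as Jiang and Li [7] did for supersequence problems. We also use the standard greedy construction of codes for insertions and deletions [14].

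## 3 Model and objectives

### 3.1 Application model

We use the model of [12]. An in-tree $T$ has $n$ tasks. Task $i$ has a duration $w_i$, an execution file of size $n_i$ and an output file of size $f_i$. It runs without interruption during a half-open time interval, after its children have ended. Its execution file is in memory while it runs. Its output file is in memory from its start until the end of its parent, or until its own end if it is the root.

In the *Pebble Game model*, $w_i=f_i=1$ and $n_i=0$ for all $i$. A node *holds a pebble* while its output file is in memory.

A *path* is a sequence of tasks, each a child of the next. We often use the following fact. Once a task of a path has started, some output file of that path stays in memory until the parent of its last task ends. The same holds for a subtree and the parent of its root.

### 3.2 Platform model and objectives

At most $p$ tasks run at a time. The *peak memory* of a schedule is the largest total size of the files in memory, and $C_{\max}$ is its makespan. The minimum peak memory $M^*$ is attained by a sequential schedule, which can be found in polynomial time [9, 12].

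For a cap $M\ge M^*$, let $C^*(M)$ be the minimum makespan on $p$ processors with peak memory at most $M$. Deciding whether $C^*(M)$ is at most a given bound is the problem BiObjectiveParallelTreeScheduling of [12]. The sequential schedule has makespan $\sum_i w_i\le p\,C^*(M)$.

## 4 Complexity results

### 4.1 Two lemmas on words

A *shuffle* of words $u_1,\dots,u_m$ is a word obtained by interleaving all their letters, keeping the order within each $u_i$.

**Lemma 1.** *There is a constant $\gamma\in(0,1)$ with the following property. Given words $u_1,\dots,u_m$ of length 3 and a word $v$ of length $N=3m$ over an alphabet $\Sigma$, it is NP-hard to distinguish between two cases:*

- *(positive) $v$ is a shuffle of $u_1,\dots,u_m$;*
- *(negative) every common subsequence of $v$ and a shuffle of $u_1,\dots,u_m$ has length at most $(1-\gamma)N$.*

*Proof.* Petrank [13] proved the following for some constants $D$ and $\gamma_0>0$. Given disjoint sets $X,Y,Z$ of size $h$ and $m$ triples of $X\times Y\times Z$, with each element in at most $D$ triples, it is NP-hard to distinguish instances with $h$ disjoint triples from instances with at most $(1-\gamma_0)h$ disjoint triples. We may assume that each element $c$ lies in $d(c)\ge1$ triples.

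Order $\Sigma=X\cup Y\cup Z$ so that $X$ comes first and $Z$ last. Each triple $(x,y,z)$ gives the word $xyz$. Let $v=v'v''$, where $v'$ lists each letter once and $v''$ lists each letter $c$ exactly $d(c)-1$ times, both in nondecreasing order. If there are $h$ disjoint triples, then $v'$ is a shuffle of their words and $v''$ is a shuffle of the remaining words.

Conversely, take a common subsequence of length $N-t$ of $v$ and some shuffle. It leaves $t$ letters unmatched on each side. At least $h-t$ of the letters of $Z$ in $v'$ are matched, to the last letters of distinct words $u_i$. At least $h-2t$ of these words have no unmatched letter. They are matched entirely within $v'$, so their triples are disjoint. In the negative case this gives $t\ge\gamma_0h/2\ge\gamma_0N/(6D)$. We take $\gamma=\gamma_0/(6D)$. ∎

**Lemma 2.** *Let $q,\lambda\ge1$ be integers and $A=8^q$. In time $A^{O(\lambda)}$ one can construct $2^\lambda$ words of length $\lambda$ over $\{1,\dots,A\}$, no two of which have a common subsequence of length $\lambda/q$ or more.*

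*Proof.* Let $j=\lceil\lambda/q\rceil$. A word that shares a subsequence of length $j$ with a given word is determined by two sets of positions and by its other $\lambda-j$ letters. There are at most $4^\lambda A^{\lambda-j}\le A^\lambda/2^\lambda$ such words. Repeatedly pick a word and discard all the words that conflict with it. ∎

### 4.2 The Pebble Game model with a fixed number of processors

**Theorem 1.** *There is a constant $\eta>0$ such that, for every fixed $p\ge2$, it is NP-hard to approximate $C^*(M)$ within a factor $1+\eta$ in the Pebble Game model, even when $M=M^*$. In particular, BiObjectiveParallelTreeScheduling is NP-complete in this model for every fixed $p\ge2$.*

*Proof.* Membership in NP is shown in [12]. We reduce from Lemma 1, with $\Sigma=\{1,\dots,\sigma\}$. Let
$$M=m+2\sigma+2p+2,\qquad x(c)=\sigma+1-c\quad(c\in\Sigma).$$
Note that $x(c)$ decreases with $c$, whereas $x(c)+2c$ increases. The integer $\Lambda$ is chosen at the end.

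**The tree.** To make a node a *gate of tolerance $t$*, we give it new leaf children until it has $M-t-1$ children. While it runs, at most $t$ pebbles can lie outside the gate and its children. All tolerances below are at most $m+2\sigma+2$, so there is room for the other children prescribed.

The children of the root are the last nodes of $m+1$ paths, called *spines*.

The *clock spine* $z_0,\dots,z_N$ consists of gates of tolerance $m$. For $1\le j\le N$, let $d$ be the $j$-th letter of $v$. Node $z_j$ has as a further child the last node of a path, *leg $j$*, made of:

1. a gate $g_j$ of tolerance $m+1+x(d)+2d$;
2. a first *segment* of $\Lambda$ *work nodes*;
3. a gate $g'_j$ of tolerance $m+2+x(d)$;
4. a second segment of $\Lambda$ work nodes.

The $i$-th *job spine* consists of a gate $y_i$ of tolerance $i-1$, followed by three *exits*, one for each letter of $u_i$, in order. Besides the preceding spine node, an exit with letter $c$ has the following children:

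- $x(c)$ *long locks*, which are gates of tolerance $m+x(c)$;
- the last nodes of $p-1$ paths of $\Lambda$ work nodes, called the *second half*;
- a *middle node*. Its children are $2c$ *short locks*, which are gates of tolerance $m+x(c)+2c$, and the last nodes of $p-1$ paths of $\Lambda$ work nodes, called the *first half*.

An exit and the subtrees just listed form an *item*. Let $E$ be the number of nodes of the tree that are not work nodes. It is polynomial and does not depend on $\Lambda$.

**A fast schedule in the positive case.** The leaves of a gate are always processed just before it. First process $y_1,\dots,y_m,z_0$. Order the items, consistently with their spines, so that their letters spell $v$. For $j=1,\dots,N$, take the $j$-th item and process in turn:

1. its long locks, its short locks, and $g_j$;
2. its first half, in parallel with the first segment of leg $j$;
3. its middle node and $g'_j$;
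4. its second half, in parallel with the second segment;
5. its exit and $z_j$.

Finish with the root. Every gate meets its tolerance. The other steps use at most $(m+1)+(2\sigma+1)+2p=M$ pebbles. The makespan is at most $2N\Lambda+E$.

**Optimal peak memory.** In either case, after $y_1,\dots,y_m,z_0$ we can process all items one by one, and then all legs one by one, each followed by its node $z_j$. This uses at most $M$ pebbles. As $y_1$ needs $M$ pebbles, $M^*=M$.

**Structure of any schedule with $M$ pebbles.** When the last of the gates $y_i$ starts, the other $m-1$ job spines hold pebbles, and its tolerance is at most $m-1$. So $z_0$ starts later. Consequently, while any $z_j$ runs, the job spines exhaust its tolerance.

Let *slot $j$* be the time between the end of $z_{j-1}$ and the start of $z_j$. Leg $j$ is processed within slot $j$, since otherwise it would hold a pebble while $z_{j-1}$ runs.

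The *span* of an item is the interval from the earliest start of one of its nodes to the end of its exit. Throughout its span, an item holds a pebble outside the spines. No $z_j$ therefore runs during a span, and a span that meets a slot lies inside that slot.

Consider an item with letter $c$ whose span lies in slot $j$. All $m+1$ spines hold pebbles during the slot.

- When its last long lock starts, the spines and the other long locks exhaust the tolerance. So none of its short locks has started.
- Let $\tau$ be the later time at which its last short lock starts. The spines and the other locks of the item again exhaust the tolerance. So leg $j$ has not started at time $\tau$, and $\tau$ lies in no other span.

Call an item *attached to $j$* if its span contains a time at which a work node of leg $j$ runs. At most one item is attached to $j$. Indeed, if there were two, both of their times $\tau$ would precede the leg, and the later one would lie in both spans.

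Let an item with letter $c$ be attached to $j$, and let $d$ be the $j$-th letter of $v$. We claim that if $c\ne d$, the item performs at most $(p-1)\Lambda$ of its $2(p-1)\Lambda$ units of work while work nodes of leg $j$ are running.

- Suppose $c>d$. From time $\tau$ until the middle node ends, the spines and the locks hold at least $m+1+x(c)+2c$ pebbles. This exceeds the tolerance of $g_j$. So the middle node, and with it the first half, ends before $g_j$ starts.
- Suppose $c<d$. From time $\tau$ until the exit ends, the spines, the long locks and the subtree of the middle node hold at least $m+2+x(c)$ pebbles. This exceeds the tolerance of $g'_j$. So the item overlaps only the first segment, which runs for $\Lambda$ time units and leaves $p-1$ processors free.

**Lower bound in the negative case.** Sorted by the start times of their exits, the items spell a shuffle of $u_1,\dots,u_m$. The indices $j$ whose attached item carries the $j$-th letter of $v$ give a common subsequence of this shuffle and $v$. There are thus at most $(1-\gamma)N$ such indices.

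The work nodes of the legs occupy $2N\Lambda$ time units. By the claim, the items perform at most $(2-\gamma)N(p-1)\Lambda$ units of work during that time, out of a total of $2N(p-1)\Lambda$. Hence
$$C_{\max}\ \ge\ 2N\Lambda+\frac{\gamma N(p-1)\Lambda}{p}\ \ge\ \Big(2+\frac\gamma2\Big)N\Lambda .$$
With $\Lambda=\lceil4E/\gamma\rceil$, the positive case has makespan at most $(2+\gamma/4)N\Lambda$. The ratio of the two bounds exceeds $1+\gamma/9$, so we take $\eta=\gamma/9$. ∎

### 4.3 Optimality of the sequential traversal

In the previous proof, memory aligns two sequences of letters, and a mismatch wastes some time. With files of different sizes, we can nest this mechanism inside itself and make a mismatch waste almost everything.

**Theorem 2.** *For every integer $p\ge2$ and every $\varepsilon\in(0,1)$ there is a constant $\delta>0$ with the following property. Consider a binary tree of $n$ unit-time tasks, with no execution files and with integer file sizes in $O(n)$, and let $M=M^*$. It is NP-hard to distinguish between two cases:*

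- *(a) some schedule on $p$ processors has peak memory $M$ and makespan at most $(1+\varepsilon)n/p$;*
- *(b) every schedule with peak memory at most $(1+\delta)M$, on any number of processors, has makespan at least $(1-\varepsilon)n$.*

*Proof.* We reduce from Lemma 1. We first build a tree $T_0$ that has execution files and large degrees, and remove both at the end. All tasks take unit time.

**Parameters.** Let $q=\lceil3p/\varepsilon\rceil$, and let $k$ be a positive multiple of $p$ with $(1-\gamma)^{k/p}\le1/q$. Define the constants
$$A=8^q,\quad K=8kq,\quad \Lambda=2q+17,\quad \rho_\ell=\ell(p+1),\quad R=\rho_{k+2}+A,$$
and set
$$F_r=mK^r,\qquad M=F_{R+1},\qquad \delta=K^{-(R+1)}.$$
Thus $\delta M=F_0$.

Let $\lambda=\lceil k\log_2|\Sigma|\rceil\ge2$. By Lemma 2, we can assign in polynomial time a word $\mathrm{code}(\omega)\in\{1,\dots,A\}^\lambda$ to each $\omega\in\Sigma^k$, so that the words of distinct $\omega$ have no common subsequence of length $\lambda/q$ or more.

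A *gate of rank $r$* is a task whose execution file is chosen so that its input, execution and output files total $M-F_r/2$.

**The tree.** The tree is organized in *blocks*. Each block has a *side* $s\in\{1,\dots,p\}$, a *level* $\ell\in\{0,\dots,k+1\}$, and a *label*, which is a word of length $\ell$. Each side has one block of level 0. For $1\le\ell\le k$, side $s$ is *free at level $\ell$* if $s\equiv\ell\pmod p$.

Every block contains paths called *threads*.

- For $1\le\ell\le k$, a block of level $\ell-1$ has $m$ threads, spelling $u_1,\dots,u_m$, if its side is free at level $\ell$. Otherwise it has a single thread, spelling $v$.
- A block of level $k$ with label $\omega$ has a single thread, spelling $\mathrm{code}(\omega)$.
- A block of level $k+1$, called a *bottom block*, has a single *work thread*. This path repeats $q$ times the following pattern: one gate, then a *segment* of $\Lambda$ *work tasks*.

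A thread of a block $B$ that spells $c_1\cdots c_j$ is a path $g_1,e_1,\dots,g_j,e_j$. It carries $j$ *sub-blocks* of $B$, which have the side of $B$ and the next level. The $i$-th sub-block has *letter* $c_i$, and its label is that of $B$ followed by $c_i$. Its *entry* is $g_i$ and its *exit* is $e_i$.

Each block of positive level also has a *lock*, which is a leaf. The children of its exit are its entry, its lock, and the last tasks of its own threads. The children of the root are the last tasks of the threads of the $p$ blocks of level 0.

The table gives the gates and the output files. For a block of side $s$ and level $\ell$, we write $\pi=1+((s-\ell)\bmod p)$. Thus $\pi=1$ on the free side.

| Task | Gate of rank | Output file of rank |
|---|---|---|
| entry of a block of level $\ell$ | $\rho_\ell+1$ | $\rho_\ell$ |
| exit of a block of level $\ell$ | not a gate | $\rho_\ell$ |
| lock of a block of level $\ell$ | $\rho_\ell+\pi$ | $\rho_\ell+\pi$ |
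| gate in the work thread of a bottom block with letter $a$ | $\rho_{k+2}+a+1$ | $\rho_{k+2}+a$ |
| work task of a bottom block with letter $a$ | not a gate | $\rho_{k+2}+a$ |

An output file of rank $r$ has size $F_r$, with one exception: on a thread that is one of the $m$ threads of a block, it has size $F_r/m$.

The root has an empty output, and an execution file that brings its memory requirement to exactly $M$. Only the gates and the root have execution files. The input and output of a gate total at most $2F_R\le M/2$, so the execution files have nonnegative sizes.

There are $b=pN^k\lambda$ bottom blocks and at most $2b$ blocks of positive level. Each side has
$$W=N^k\lambda q\Lambda$$
work tasks. The other tasks number at most $6b+qb+1\le(q+7)b$.

**A family of schedules with peak memory $M$.** A *group* is a set of blocks with the same label and distinct sides. We process a group as follows, omitting steps 1, 2 and 4 at level 0.

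1. Run the entries, one at a time.
2. Run the locks, one at a time, by increasing rank.
3. At a level at most $k$, split the sub-blocks into groups, and process these groups one after the other, in an order consistent with every thread. At level $k+1$, repeat $q$ times: run the next gate of each work thread, one at a time, and then run the next segments of all the work threads in parallel.
4. Run the exits, one at a time.

We split the blocks of level 0 into groups, process these groups in turn, and finally run the root.

For a given side and level, only one block at a time has its lock file or its thread files in memory. A thread holds at most two files. So the files of rank $r$ in memory total at most $2pF_r$. Since $K\ge8p$, the files of rank less than $r$ total at most $4pF_{r-1}\le F_r/2$.

A gate of rank $r$ runs alone, and at that time every output file in memory, other than its own, has rank less than $r$. For locks, this follows from the order in step 2. For work threads, it holds because all blocks of the group have the same letter. The memory used is therefore at most $M$ while a gate runs. It is exactly $M$ while the root runs, and at most $F_{R+1}/2=M/2$ at all other times.

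**Optimal peak memory.** Groups of size one are always possible, and the root needs memory $M$. So $M^*=M$.

**A fast schedule in the positive case.** Consider a group of $p$ blocks of level less than $k$. One of them has threads spelling $u_1,\dots,u_m$, and each of the others has a thread spelling $v$. Order the sub-blocks of the first so that they spell $v$. The $i$-th sub-blocks of the $p$ blocks then form a group, for each $i$. At level $k$, the $p$ blocks of a group spell the same code word, and we do the same.

Every group thus has size $p$, and all work tasks are run $p$ at a time. They take $W$ time units in total.

**Structure of any schedule.** From now on, fix a schedule of $T_0$ with peak memory at most $M+F_0$, on any number of processors. Since $F_r/2+F_0<F_r$ for $r\ge1$, we have:

> **(G)** While a gate of rank $r$ runs, the output files in memory, other than its own input and output, total less than $F_r$.

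The *lifetime* $I(B)$ of a block $B$ of positive level is the interval from the start of its lock to the end of its exit. The lock file is in memory during exactly this interval.

*Claim 1.*

1. *The entry of a block ends by the time its lifetime begins.*
2. *Distinct blocks with the same side and the same positive level have disjoint lifetimes.*
3. *Let $B$ and $B'$ be blocks with the same level and different sides. The lifetime of a sub-block of $B$ meets the lifetime of at most one sub-block of $B'$.*

A lock file of level $\ell$ has size at least $F_{\rho_\ell+1}$. By (G), no gate of rank $\rho_\ell+1$ can run while it is in memory, except that lock itself. The entry has this rank and precedes the exit, which proves part 1. In particular, the lifetimes of the blocks carried by a thread occur in the order of the thread, with the entries between them.

For part 2, the two locks have the same rank. By (G), neither can start while the file of the other is in memory.

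For part 3, let $C$ be a sub-block of $B$, of level $\ell$. Suppose that $I(C)$ meets $I(C')$ and then $I(C'')$, where $C'$ and $C''$ are distinct sub-blocks of $B'$. Then $I(C)$ contains the closed interval from the end of $I(C')$ to the start of $I(C'')$. A gate of rank $\rho_\ell+1$ starts in this interval. It is the lock of $C''$ if the side of $B'$ is free at level $\ell$. Otherwise $B'$ has a single thread, and it is the entry of $C''$. The lock file of $C$ is then in memory, contradicting (G). This proves Claim 1.

Precedence constraints do not force a thread to wait for the lock of its block. We now show that memory forces almost all threads to do so.

A thread of a block $B$ of positive level is *early* if its first task starts before $I(B)$ begins. A work task is *good* if it does not lie in the subtree rooted at the last task of an early thread. Let $U(B)$ be the set of times at which a good work task below $B$ is running. Write $U_s$ for this set when $B$ is the block of level 0 on side $s$, and $|\cdot|$ for total length.

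*Claim 2. We have $U(B)\subseteq I(B)$ for every block of positive level, and $|U_s|\ge(1-1/q)W$ for every side.*

Let $B$ have level $\ell\ge1$. When its lock starts, each of its early threads has a file in memory. By (G), these files total less than
$$F_{\rho_\ell+p}=F_{\rho_{\ell+1}}/K .$$
So if $B$ has a single thread, that thread is not early. If $B$ has $m$ threads, fewer than $m/K$ of them are early. These $m$ threads have equally many work tasks below them. Summing over the levels, at most a fraction $k/K\le1/q$ of the work tasks of a side are not good.

The inclusion holds for bottom blocks, because a work thread is not early and precedes the exit. If $C$ is a sub-block of $B$ on a thread that is not early, then $I(C)\subseteq I(B)$ by Claim 1(1). If $C$ is on an early thread, then $U(C)$ is empty. The inclusion follows by induction.

Finally, two work tasks of the same side never overlap. Either they lie on one path, or their bottom blocks have disjoint lifetimes. This proves Claim 2.

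**Overlap of two sides in the negative case.**

*Claim 3. In the negative case, $|U_s\cap U_{s'}|\le3W/q$ for any two distinct sides $s$ and $s'$.*

We consider pairs of blocks of equal level, one on side $s$ and one on side $s'$. The pair of level 0 is *linked*. A pair of positive level is *linked* if its two lifetimes meet and the pair of parent blocks is linked. By Claim 2, every time in $U_s\cap U_{s'}$ lies in $U(C)\cap U(C')$ for some linked pair $(C,C')$ of bottom blocks.

Let $(B,B')$ be a linked pair of level at most $k$. Sorted by lifetime, the sub-blocks of $B$ spell a shuffle of the words of its threads, and likewise for $B'$. By parts 2 and 3 of Claim 1, the linked pairs of sub-blocks form an order-preserving matching between these two sequences. Those with equal letters therefore form a common subsequence.

It follows that there are at most $N^k$ linked pairs of level $k$, and at most $N^k\lambda$ linked pairs of bottom blocks.

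Side $s$ is free at $k/p$ of the levels $1,\dots,k$, and side $s'$ is not free at any of these. At such a level, a linked pair of parent blocks gives at most $(1-\gamma)N$ linked pairs with equal letters, because the instance is negative. So the number of linked pairs of level $k$ with equal labels is at most
$$(1-\gamma)^{k/p}N^k\le N^k/q .$$
Each of them gives at most $\lambda$ linked bottom pairs. Every other linked pair of level $k$ spells two different code words, and gives fewer than $\lambda/q$ linked bottom pairs with equal letters. In all, at most $2N^k\lambda/q$ linked bottom pairs have equal letters. Each of these contributes at most $q\Lambda$ to $|U_s\cap U_{s'}|$.

Now let two bottom blocks $C$ and $C'$ have letters $a<a'$. Let $J$ be the interval from the start of the first task of the work thread of $C'$ to the end of its last task. Throughout $J$, a file of size at least $F_{\rho_{k+2}+a+1}$ from that thread is in memory. By (G), no gate of the work thread of $C$ runs during $J$. So the work tasks of $C$ that run during $J$ belong to a single segment, and the pair contributes at most $\Lambda$.

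Adding the two kinds of pairs, we obtain
$$|U_s\cap U_{s'}|\ \le\ \frac{2N^k\lambda}{q}\,q\Lambda+N^k\lambda\Lambda\ =\ \frac{3W}{q},$$
which proves Claim 3.

**Lower bound on the makespan.** In the negative case, Claims 2 and 3 give
$$C_{\max}\ \ge\ \Big|\bigcup_sU_s\Big|\ \ge\ p\Big(1-\frac1q\Big)W-\binom p2\frac{3W}q\ \ge\ \Big(1-\frac{2p}q\Big)pW. \tag{1}$$

**Removing large degrees and execution files.** We obtain the final tree $T$ in two steps.

First, we insert binary *merge tasks*, each with an output as large as its two inputs together. We use them to reduce each exit to two children and the root to one child. This adds at most one task per thread, hence at most $3b$ tasks.

Second, we replace each execution file by a new leaf child whose output has the same size. This adds at most $(q+7)b$ tasks. The tree is now binary, since each gate had at most one child.

Deleting the new tasks from a schedule of $T$ gives a schedule of $T_0$ with no larger peak memory. Indeed, whenever $T_0$ needs a file, $T$ holds either that file, or a merged file that includes it, or the leaf output that replaces it. So (1) holds for $T$.

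Conversely, in the schedules built above, we run the new tasks one at a time just before the task they serve, with merge tasks before the new leaf. A new leaf uses no more memory than its parent did. Merge tasks run when the files in memory total at most $M/2$, and they at most double this amount. The peak memory remains $M$, so $M^*=M$ for $T$ as well.

The tree $T$ has at most $(2q+17)b=pW/q$ tasks that are not work tasks. Hence $pW\le n\le(1+1/q)pW$. In the positive case,
$$C_{\max}\le W+\frac{pW}q\le\Big(1+\frac pq\Big)\frac np\le(1+\varepsilon)\frac np .$$
In the negative case, by (1),
$$C_{\max}\ge\Big(1-\frac{2p}q\Big)\Big(1-\frac1q\Big)n\ge\Big(1-\frac{3p}q\Big)n\ge(1-\varepsilon)n .$$
All file sizes are at most $M=O(m)=O(n)$, and the construction takes polynomial time for fixed $p$ and $\varepsilon$. ∎

**Corollary 1.** *Fix $p\ge2$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm, given a tree with arbitrary file sizes and a cap $M\ge M^*$, always returns a schedule on $p$ processors with peak memory at most $M$ and makespan at most $(p-\varepsilon)\,C^*(M)$. This remains true if the peak memory may reach $(1+\delta)M$, for some $\delta=\delta(p,\varepsilon)>0$.*

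*Proof.* Choose $\varepsilon'\in(0,1)$ with $(p-\varepsilon)(1+\varepsilon')<p(1-\varepsilon')$, and apply Theorem 2 with $\varepsilon'$. In case (a), the algorithm would return a makespan below $(1-\varepsilon')n$. In case (b), it cannot. ∎

## 5 Conclusion

For trees with arbitrary file sizes and any fixed number of processors, the sequential traversal has the best worst-case ratio that a polynomial-time algorithm can achieve under a memory cap, unless P = NP. Even on a tree where an almost perfect speed-up fits within the cap, it is NP-hard to find a schedule noticeably faster than the sequential one. A better guarantee must therefore use substantially more memory than the constant $\delta$ allows, or exploit properties of particular trees, such as the relation between file sizes and processing times in assembly trees.

Two questions are left open here. In the Pebble Game model, we only locate the best ratio between $1+\eta$ and $p$. In the weighted model, our constant $\delta$ is very small, and we do not know whether it can be made independent of $\varepsilon$.

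## References

[1] R. van Bevern, R. Bredereck, L. Bulteau, C. Komusiewicz, N. Talmon and G. J. Woeginger. Precedence-constrained scheduling problems parameterized by partial order width. *DOOR*, 2016.

[2] J. Błażewicz, J. K. Lenstra and A. H. G. Rinnooy Kan. Scheduling subject to resource constraints: classification and complexity. *Discrete Applied Mathematics* 5, 1983.

[3] H. L. Bodlaender and M. Mallem. The parameterized complexity of scheduling with precedence delays: shuffle product and directed bandwidth. arXiv:2605.03727, 2026.

[4] R. Das and H. Sun. Almost tight approximation hardness and online algorithms for resource scheduling. arXiv:2509.01086, 2025.

[5] L. Eyraud-Dubois, L. Marchal, O. Sinnen and F. Vivien. Parallel scheduling of task trees with limited memory. *ACM Transactions on Parallel Computing* 2(2), 2015. arXiv:1410.0329.

[6] T. C. Hu. Parallel sequencing and assembly line problems. *Operations Research* 9, 1961.

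[7] T. Jiang and M. Li. On the approximation of shortest common supersequences and longest common subsequences. *SIAM Journal on Computing* 24, 1995.

[8] I. Lamprou, P. Xanthopoulos, E. Filhol, Z. Zhang, D. Barthou, Y. Yuan, T. Su and D. Soudris. Memory-aware scheduling of large task graphs. arXiv:2611.36304, 2026.

[9] J. W. H. Liu. An application of generalized tree pebbling to sparse matrix factorization. *SIAM Journal on Algebraic and Discrete Methods* 8(3), 1987.

[10] A. Mansfield. On the computational complexity of a merge recognition problem. *Discrete Applied Mathematics* 5, 1983.

[11] M. Mastrolilli and O. Svensson. Hardness of approximating flow and job shop scheduling problems. *Journal of the ACM* 58, 2011.

[12] L. Marchal, O. Sinnen and F. Vivien. Scheduling tree-shaped task graphs to minimize memory and makespan. Inria report RR-8082, 2012. arXiv:1210.2580.

[13] E. Petrank. The hardness of approximation: gap location. *Computational Complexity* 4:133–157, 1994.

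[14] L. J. Schulman and D. Zuckerman. Asymptotically good codes correcting insertions, deletions, and transpositions. *IEEE Transactions on Information Theory* 45, 1999.

[15] R. Sethi and J. D. Ullman. The generation of optimal code for arithmetic expressions. *Journal of the ACM* 17(4), 1970.

[16] M. K. Warmuth and D. Haussler. On the complexity of iterated shuffle. *Journal of Computer and System Sciences* 28, 1984.
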